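\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\Rb}{\mathbf R}\newcommand{\Cb}{\mathbf C}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cG}{\mathcal G}\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\av}{av}\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\dist}{dist}
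\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\vect}{Vec}

\begin{document}
\title{Estimating matrix factor loadings at the bulk noise level\\ under spherical matrix errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the matrix elliptical factor model, the matrix Kendall's tau of He, Wang, Yu, Zhou and Zhou recovers the row loadings from $T$ matrices of size $p_1\times p_2$ with squared error $O_p\{1/(Tp_2)+1/p_1^2\}$. The heavy tails of that model come from one scalar radius per matrix. We treat the larger class in which the standardized errors have general singular values and uniform, serially independent singular vectors. By averaging projectors onto sketched column spaces in a data-driven metric, we obtain the rate $\sigma^2/(Tp_2)$, with no bias term and no restriction on the relative growth of $T,p_1,p_2$. Here $\sigma$ compares a \emph{bulk} singular value of the error with the factors, and a fixed fraction of the singular values may be arbitrarily large. We assume fixed numbers of pervasive factors, well-conditioned scatter matrices, a nondegeneracy and tightness condition on the factor-to-noise ratio, and $\sigma=o(\sqrt m/\log m)$, where $m=\min(p_1,p_2)$. No moment of the data is needed. The elliptical model has $\sigma=1$. For independent Gaussian factors and matrix-variate $t_\nu$ errors, $\sigma^2=\nu/(\nu+m)$ and the rate is minimax optimal. With one such factor, identity scatter, $p_1=p_2=p$ and fixed $\nu>2$, our rate is $1/(Tp^2)$, and we prove that the matrix Kendall's tau is no faster than $1/(Tp)$.

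\section{Introduction}
Kendall's tau and spatial signs handle heavy tails by dividing an observation, or a difference of two observations, by its length. This suits an elliptical vector, whose radial part is a single number. A random matrix has a richer radial part, namely its singular values, and its tails can be heavy because a few of them are much larger than the rest. Division by a scalar leaves this imbalance in place. We show that the large singular values can be discarded, so that factor loadings are estimated as accurately as if the error consisted of its bulk alone.

\subsection{Literature Review on Related Works}
The matrix factor model of Wang, Liu and Chen \cite{WLC} is
\begin{equation}\label{model}
X_t=\Rb F_t\Cb^\top+E_t,\qquad t=1,\dots,T,
\end{equation}
with loadings $\Rb\in\RR^{p_1\times k_1}$ and $\Cb\in\RR^{p_2\times k_2}$. Under moment conditions, it can be fitted by principal components \cite{CF} or by the projected estimator of Yu et al.\ \cite{PE}. Huber's loss \cite{RMFA,BHLT} and truncation \cite{BCM} give robust versions. Li et al.\ \cite{MPCA} dropped moments by taking factors and errors jointly elliptical. For that model, He et al.\ \cite{MK} extended the multivariate Kendall's tau \cite{CM} to
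\begin{equation}\label{kendall}
\widehat K_r=\binom T2^{-1}\sum_{s<t}\frac{(X_t-X_s)(X_t-X_s)^\top}{\|X_t-X_s\|_F^2}.
\end{equation}
Their main result, \cite[Theorem 3.1]{MK}, states that the leading eigenvectors of $\widehat K_r$, called the MRTS estimator, have squared error $O_p\{1/(Tp_2)+1/p_1^2\}$. They leave its improvement by projection open. Among recent works, Yang et al.\ \cite{SMPCA} study spatial signs for separable elliptical tensors. Cen, Yan and Cho \cite{DC} average the projectors onto the spans of small blocks of elliptical vectors, and obtain squared error $O_p(1/T+1/p^2)$ for strong factors in dimension $p$. All of these elliptical models have a scalar radius.

Spherical matrix laws go back at least to Dawid \cite{Dawid}. The best-known one without a scalar radius is the matrix-variate $t$ law \cite{GN}. It is recalled in the simulation section of \cite{MK}, is a heavy-tailed benchmark in \cite{RMFA}, and underlies the likelihood method of \cite{tBFA}. We know of no earlier rate for the loadings in \eqref{model} that is faster than $1/(Tp_2)$ under this law.

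Our method builds on several known ideas. Averaging block projectors is the idea of \cite{DC}, which is the closest method to ours. Averaged projectors also appear in distributed PCA \cite{FWWZ}, where a sign symmetry rules out bias, and in shared subspace estimation \cite{AJIVE}, where the bias is studied in \cite{YM,SYM}. Our kernel is that of the Grassmannian version \cite{AMR} of Tyler's estimator \cite{Tyler}. The use of a pilot for the other loading space follows \cite{PE}. Lemma \ref{distance} adapts the analysis of randomized range finders in \cite{HMT}. Estimating weights from signal-free columns is the covariance adjustment of growth curve analysis \cite{Khatri}.

\subsection{Contributions and Paper Organization}
Our first contribution is Theorem \ref{main}. Under Assumptions \ref{A}--\ref{D}, which follow from those of \cite{MK}, it gives the rate $\sigma^2/(Tp_2)$ for a new estimator. The assumptions place no condition on a fixed fraction of the largest singular values of each error. They also allow serial dependence in the factors and in the singular values. In the model of \cite{MK}, the theorem removes the term $1/p_1^2$.

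Our second contribution concerns matrix $t_\nu$ errors with independent Gaussian factors. We show that the minimax rate is
\[
\frac{\nu}{\nu+\min(p_1,p_2)}\cdot\frac1{Tp_2},
\]
and that our estimator attains it without knowing $\nu$ or the error law. Our third contribution is a lower bound for MRTS in a square one-factor model with fixed $\nu>2$. It shows that no sharper analysis of \eqref{kendall} can give this gain.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The appendices contain all proofs.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $j$th largest singular value and eigenvalue are $s_j$ and $\lambda_j$. The orthogonal projector onto a subspace $\cA$ is $P_\cA$, and $P_Y=P_{\col(Y)}$ for a matrix $Y$. The image of $\cA$ under $X$ is $X\cA$. We put $m=\min(p_1,p_2)$ and $\bar p=\max(p_1,p_2)$. Positive constants $c,C$ may change between lines and do not depend on $T,p_1,p_2,\sigma$.

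\section{Methodology}
Fix a block length $h$. In our examples, any $h\ge\max(k_1,k_2)+2$ works. Put
\[
n=\lfloor T/(2h)\rfloor,\qquad r=\lceil m/(8h)\rceil,\qquad q=\lceil m/\log m\rceil .
\]
Let $I_b=\{(b-1)h+1,\dots,bh\}$ for $b\le2n$, and write $\av$ for the average $n^{-1}\sum_{b=1}^n$.

\subsection{Spherical Matrices and the Bulk Noise Level}
\begin{definition}
A random $p_1\times p_2$ matrix $W$ is spherical if $OWQ^\top$ has the law of $W$ for all orthogonal $O,Q$. Its bulk noise level is $\sigma(W)=s_r(W)/\sqrt{\bar p}$.
\end{definition}
We consider errors $E_t=\Sigma^{1/2}W_t\Omega^{1/2}$ with spherical $W_t$ and unknown scatter matrices $\Sigma,\Omega$. The model of \cite{MPCA,MK} is the special case
\begin{equation}\label{mefm}
(F_t,W_t)=\frac{\varrho_t\,(Z_t^F,Z_t^E)}{(\|Z_t^F\|_F^2+\|Z_t^E\|_F^2)^{1/2}},
\end{equation}
where the $Z_t^F,Z_t^E$ are independent standard Gaussian matrices, independent of the radii $\varrho_t>0$. Another example is the matrix $t_\nu$ law, $\nu>0$, whose density is proportional to
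\[
\det(I+WW^\top/\nu)^{-(\nu+p_1+p_2-1)/2}.
\]
Its entries are Student $t_\nu$ variables. For $p_1\le p_2$ it has the representation \cite[Chapter 4]{GN}
\begin{equation}\label{trep}
W=\sqrt\nu\,\Psi^{-1/2}Z,\qquad \Psi\sim\mathrm{Wishart}_m(\nu+m-1,I),
\end{equation}
with $Z$ standard Gaussian and independent of $\Psi$. For $p_1>p_2$ the same holds for $W^\top$.

We always have $\sigma(W)^2\le8h\|W\|_F^2/(p_1p_2)$. The bulk level can, however, be much smaller than a typical entry.

\begin{proposition}\label{bulk}
Let $W$ be standard Gaussian and $\sigma=1$, or let $W$ be matrix $t_\nu$ and $\sigma^2=\nu/(\nu+m)$, where $\nu$ may depend on $m$. As $m\to\infty$, $\E\,\sigma(W)^2=O(\sigma^2)$ and $\sigma/\sigma(W)=O_p(1)$.
\end{proposition}

\subsection{A Kernel on Subspaces}
For a subspace $\cA$ with basis matrix $Y$ and a positive definite matrix $M$, let
\[
K(\cA;M)=Y(Y^\top MY)^{-1}Y^\top,
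\]
with $K(\{0\};M)=0$. This does not depend on the basis, and $K(\cA;M)M$ is the $M$-orthogonal projector onto $\cA$. If $M=I$ and $\cA$ is the line through the difference of two vectors, it is the kernel of the multivariate Kendall's tau.

We apply it to subspaces of dimension proportional to $m$. The image under $X_t$ of a generic subspace of dimension $3r$ has room for both the signal and the $r$ largest error directions. Its distance from the signal therefore depends only on the bulk. The error directions change with $t$ and average out, but the average is biased when $\Sigma\ne I$. We remove this bias through the choice of $M$.

\subsection{A Two Step Procedure}
\emph{Step 1.} Draw a uniform $3r$-dimensional subspace $\cS'\subset\RR^{p_1}$. Let $\check V$ contain the $k_2$ leading orthonormal eigenvectors of
\[
\check K=\frac1n\sum_{b=n+1}^{2n}K\Big(\sum_{t\in I_b}X_t^\top\cS';\,I\Big).
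\]
Extend $\col(\check V)$ to a $3r$-dimensional subspace $\cS\subset\RR^{p_2}$, without further use of the data. Draw a uniform $q$-dimensional subspace $\cT$ of $\col(\check V)^\perp$.

\medskip\noindent
\emph{Step 2.} For $b\le n$, form the signal and noise subspaces
\[
\cL_b=\sum_{t\in I_b}X_t\cS,\qquad \cN_b=X_{bh}\cT .
\]
Start from $M_0=I$ and let $J=\lceil\log_2T\rceil$. For $j=0,\dots,J-1$, let $U_{j+1}$ be an orthonormal basis of the span of the $k_1$ leading eigenvectors of $\{\av K(\cL_b;M_j)\}M_j$, and set
\begin{align*}
S_j&=\av K(\cN_b;M_j)+n^{-1/2}I,\\
B_{j+1}&=S_j^{-1}U_{j+1}(U_{j+1}^\top S_j^{-1}U_{j+1})^{-1},\\
M_{j+1}&=I-U_{j+1}U_{j+1}^\top+B_{j+1}B_{j+1}^\top .
\end{align*}
The estimator is $\widehat\Rb=\sqrt{p_1}\,U_J$. The same procedure applied to the $X_t^\top$ gives $\widehat\Cb$. One iteration costs $O(Tp_1^2m+p_1^3)$ operations. Neither the noise level nor the scatter matrices are inputs.

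\subsection{Model Selection}
The matrix $\check K$ does not use $k_1,k_2$, and $h$ can be chosen from an upper bound on them. Let $\hat k_2$ be the number of eigenvalues of $\check K$ above $1-1/\log m$. Define $\hat k_1$ in the same way from the transposed data.

\section{Theoretical Analysis}
All limits are taken as $\min(T,p_1,p_2)\to\infty$, with $k_1,k_2,h$ and a constant $\kappa\ge1$ fixed.

\begin{assumption}[Spherical Matrix Errors]\label{A}
Model \eqref{model} holds with $E_t=\Sigma^{1/2}W_t\Omega^{1/2}$ and $W_t=O_tD_tQ_t^\top$. Here $D_t$ is the rectangular diagonal matrix of decreasing singular values. The orthogonal matrices $O_1,Q_1,\dots,O_T,Q_T$ are independent and Haar distributed, and are independent of $(F_t,D_t)_{t\le T}$.
\end{assumption}

\begin{assumption}[Pervasive Loadings]\label{B}
The eigenvalues of $\Rb^\top\Rb/p_1$ and $\Cb^\top\Cb/p_2$ lie in $[1/\kappa,\kappa]$.
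\end{assumption}

\begin{assumption}[Regular Scatter]\label{C}
The eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}[Bulk Noise-to-Factor Ratio]\label{D}
The levels $\sigma_t=\sigma(W_t)$ are positive almost surely. For a deterministic $\sigma>0$ with $\sigma=o(\sqrt m/\log m)$, the matrices $G_t=\sigma F_t/\sigma_t$ satisfy $\|G_t\|=O_p(1)$ uniformly in $t$, and
\[
\max_{b\le2n}\ \E\bigg[\frac1{\lmin(\sum_{t\in I_b}G_tG_t^\top)}+\frac1{\lmin(\sum_{t\in I_b}G_t^\top G_t)}\bigg]=O(1).
\]
\end{assumption}

Assumption \ref{D} involves only the ratios $F_t/\sigma_t$, so it requires no moment of $X_t$. It says nothing about the $r-1$ largest singular values of $W_t$, which may exceed the signal by any amount. The dependence of $(F_t,D_t)$ across blocks is unrestricted. Small factors correspond to large $\sigma$.

\begin{theorem}\label{main}
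Under Assumptions \ref{A}--\ref{D}, there are matrices $H_R,H_C$ with $H_R^\top(\Rb^\top\Rb/p_1)H_R=I$ and $H_C^\top(\Cb^\top\Cb/p_2)H_C=I$ such that
\[
\frac1{p_1}\|\widehat\Rb-\Rb H_R\|_F^2=O_p\Big(\frac{\sigma^2}{Tp_2}\Big),\qquad
\frac1{p_2}\|\widehat\Cb-\Cb H_C\|_F^2=O_p\Big(\frac{\sigma^2}{Tp_1}\Big).
\]
In addition, $\PP(\hat k_1=k_1,\ \hat k_2=k_2)\to1$.
\end{theorem}

The same rates follow for $\|P_{\widehat\Rb}-P_\Rb\|_F^2$ and $\|P_{\widehat\Cb}-P_\Cb\|_F^2$. Unlike \cite{MK}, we need neither $\log\bar p=o(T)$ nor distinct eigenvalues in Assumption \ref{B}.

\begin{corollary}\label{cor}
Let Assumptions \ref{B} and \ref{C} hold, and let $h\ge\max(k_1,k_2)+2$.
\begin{enumerate}
\item[(a)] In model \eqref{mefm}, Theorem \ref{main} holds with $\sigma=1$, whatever the joint law of the radii.
\item[(b)] Let the $W_t$ be i.i.d.\ matrix $t_\nu$, independent of the factors. Let the $\vect(F_t)$ be i.i.d.\ standard Gaussian, or i.i.d.\ standard multivariate $t$ with fixed degrees of freedom, Cauchy included. Then Theorem \ref{main} holds with $\sigma^2=\nu/(\nu+m)$.
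\end{enumerate}
\end{corollary}

\begin{table}[ht]\centering
\caption{Upper bounds on the squared error of the row loadings. The first four rows are as tabulated in \cite{MK}.}\label{tab}
\begin{tabular}{lll}\toprule
Estimator&Setting&Rate\\\midrule
$\alpha$-PCA \cite{CF}&finite moments&$(Tp_2)^{-1}+p_1^{-1}$\\
Projection \cite{PE}&finite moments&$(Tp_2)^{-1}+(p_1p_2)^{-2}+(Tp_1)^{-2}$\\
Manifold PCA \cite{MPCA}&model \eqref{mefm}&$T^{-1}+p_2^{-1/2}$\\
MRTS \cite{MK}&model \eqref{mefm}&$(Tp_2)^{-1}+p_1^{-2}$\\\midrule
$\widehat\Rb$&Assumptions \ref{A}--\ref{D}&$\sigma^2(Tp_2)^{-1}$\\
$\widehat\Rb$&model \eqref{mefm}&$(Tp_2)^{-1}$\\
$\widehat\Rb$&Corollary \ref{cor}(b), $\nu$ fixed&$\{Tp_2\min(p_1,p_2)\}^{-1}$\\\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} compares these rates with earlier ones. The next theorem shows that the dependence on $\sigma$ is optimal, even when the error law is known.

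\begin{theorem}\label{lower}
Let $\Sigma=I$, $\Omega=I$ and $\Cb^\top\Cb=p_2I$. Let the $F_t$ be i.i.d.\ standard Gaussian and independent of the i.i.d.\ errors $W_t$. Suppose that $W_t$ has independent $N(0,\sigma^2)$ entries with $\sigma^2\le m$, or that it is matrix $t_\nu$ and $\sigma^2=\nu/(\nu+m)$. Then, for large $m$,
\[
\inf_{\widetilde\Rb}\ \sup_{\Rb^\top\Rb=p_1I}\PP\Big(\|P_{\widetilde\Rb}-P_\Rb\|_F^2\ge\frac{c\,\sigma^2}{Tp_2}\Big)\ge\frac12 .
\]
The infimum is over all estimators, and $c$ depends only on $k_2$.
\end{theorem}

Our last result concerns the estimator of \cite{MK} itself.

\begin{theorem}\label{slow}
In the matrix $t_\nu$ setting of Theorem \ref{lower}, let $\nu>2$ be fixed, $k_1=k_2=1$, $p_1=p_2=p$ and $\|\Rb\|^2=p$. If $\hat u$ is a leading unit eigenvector of \eqref{kendall}, then for large $p$ and all $T\ge2$,
\[
\PP\big\{\|P_{\hat u}-P_\Rb\|_F^2\ge c/(Tp)\big\}\ge c,
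\]
where $c>0$ depends only on $\nu$.
\end{theorem}

In this setting, Corollary \ref{cor}(b) gives $O_p\{1/(Tp^2)\}$ for $\widehat\Rb$, a gain of a factor $p$.

\section{Conclusion and Discussion}
Under Assumptions \ref{A}--\ref{D}, the accuracy of loading estimation is set by a bulk singular value of the errors. With a scalar radius, this level is comparable to the size of an entry. For the matrix $t$ law with fixed degrees of freedom, it is smaller by a factor $\sqrt m$.

The results have limits. The singular vectors of the standardized errors must be uniform and serially independent, which excludes autoregressive errors and errors with independent heavy-tailed entries. The factor numbers are fixed, and $\sigma=o(\sqrt m/\log m)$ excludes very weak factors. The lower bounds are proved for Gaussian factors. We have not optimized constants or run numerical experiments, so we make no claim about moderate dimensions.

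\appendix
\section{Proof of Proposition}
We use two standard facts throughout the appendices.
\begin{itemize}
\item[(F1)] The singular values of a standard Gaussian $N\times a$ matrix, $N\ge a$, all lie within $\sqrt a+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F2)] If $\Psi\sim\mathrm{Wishart}_a(N,I)$ with real $N>a+1$, then $\E\tr\Psi^{-1}=a/(N-a-1)$ \cite[Chapter 3]{GN}.
\end{itemize}

\subsection*{Proof of Proposition \ref{bulk}}
By transposition, assume $p_1\le p_2$. Let $Z$ be standard Gaussian. By (F1), $\E\|Z\|^2\le C\bar p$. For any fixed $N$ with $r$ orthonormal columns, (F1) also gives $s_r(Z)\ge s_r(N^\top Z)\ge\sqrt{\bar p}/4$ with probability tending to one, because $r\le m/4$ for large $m$. This proves the Gaussian case.

In \eqref{trep}, put $\lambda=\lambda_{m-r+1}(\Psi)$, and let $N$ contain eigenvectors for the $r$ smallest eigenvalues of $\Psi$. Then $(\lambda,N)$ is independent of $Z$, and
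\[
\sqrt{\nu/\lambda}\;s_r(N^\top Z)\le s_r(W)\le\sqrt{\nu/\lambda}\;\|Z\|.
\]
Since $\E\lambda\le\E\tr\Psi/(m-r+1)\le2(\nu+m)$, we get $\sigma/\sigma(W)=O_p(1)$.

Let $r'=\lfloor r/2\rfloor$, and let $\Psi'$ be a principal submatrix of $\Psi$ of order $m-r'$. By interlacing, at least $r-r'$ eigenvalues of $\Psi'$ are at most $\lambda$. Hence (F2) gives
\[
\E\lambda^{-1}\le\frac{\E\tr\Psi'^{-1}}{r-r'}=\frac{m-r'}{(r-r')(\nu+r'-2)}\le\frac C{\nu+m},
\]
and $\E\,\sigma(W)^2\le C\sigma^2$ follows.\qed

\section{Proof of the Main Theorems}\label{appB}
We say that a bound holds \emph{with high probability} if, for each $\pi>0$, its constants can be chosen so that it has probability at least $1-\pi$ for all large $\min(T,m)$. Define
\begin{gather*}
U=\Rb(\Rb^\top\Rb)^{-1/2},\qquad V=\Cb(\Cb^\top\Cb)^{-1/2},\qquad P_\perp=I-UU^\top,\\
B_*=\Sigma^{-1}U(U^\top\Sigma^{-1}U)^{-1},\qquad M_*=P_\perp+B_*B_*^\top,\qquad \mu=q/p_1+n^{-1/2}.
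\end{gather*}
Then $U^\top B_*=I$ and $\|B_*\|\le\kappa^2$.

A \emph{state} is a pair $(U',B')$ with $U'^\top U'=U'^\top B'=I$. Its metric is $M'=I-U'U'^\top+B'B'^\top$, and its errors are
\[
\delta=\|U'-U\|,\qquad\beta=\|B'-B_*\|.
\]
We call the state \emph{admissible} if $\beta\le\|B_*\|+1$. One iteration of Step 2 maps it to a state $(U_+,B_+)$ with errors $\delta_+,\beta_+$. Multiplying $U_+$ on the right by an orthogonal matrix multiplies $B_+$ by the same matrix and leaves the metric unchanged. We therefore take $U_+$ to be the orthonormal basis of its span that is closest to $U$.

\subsection*{Proof of Theorem \ref{main}: convergence rates of $\widehat\Rb$ and $\widehat\Cb$}
The assumptions are invariant under transposition, so it suffices to treat $\widehat\Rb$ and $\hat k_2$. Lemma \ref{pilot} gives the consistency of $\hat k_2$. Since $\cS\supset\col(\check V)$, it also gives $\lmin(V^\top P_\cS V)\ge1/2$ with probability tending to one. Lemma \ref{signal} therefore applies with $\eps=\sigma\sqrt{2/p_2}$. Put $\eta=\eps m/q$. Then $\eps\le\eta$, and $\eta\to0$ by Assumption \ref{D}.

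We work on the events \eqref{E1} and \eqref{E2}, which hold with high probability. On these events, Lemmas \ref{Ustep} and \ref{Bstep} hold for all states at once, so they apply to the data-dependent iterates.

The metric $M_0=I$ belongs to the state $(U,U)$. This state has $\delta_0=0$ and $\beta_0=\|P_\perp B_*\|\le\|B_*\|$. Suppose that a state is admissible and has $\delta\le\sqrt\eps\,\mu$. As $m/p_1\le(m/q)\mu$, Lemma \ref{Ustep} gives
\begin{equation}\label{rec1}
\delta_+\le C(\eps n^{-1/2}+\eps\delta+\eta\,\eps\mu\beta)\le C\eps\mu\le\sqrt\eps\,\mu .
\end{equation}
Lemma \ref{Bstep} then gives $\beta_+\le\|B_*\|+C\alpha+C\sqrt\eps\le\|B_*\|+1$, where $\alpha\to0$ is the sequence in \eqref{E2}. By induction, every iterate is admissible and has $\delta_j\le\sqrt\eps\,\mu$.

Let $x_j=\delta_j+\eps\mu\beta_j$. By \eqref{rec1} and Lemma \ref{Bstep},
\[
\delta_{j+1}\le C\eps n^{-1/2}+C\eta x_j,\qquad
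\eps\mu\beta_{j+1}\le C\eps n^{-1/2}+C\alpha x_j+C\eps(x_j+\delta_{j+1}).
\]
For large $\min(T,m)$, this gives $x_{j+1}\le C\eps n^{-1/2}+x_j/2$ for all $j$. Since $x_0\le C\eps$ and $2^{-J}\le1/T$,
\[
\delta_J\le C\eps n^{-1/2}\le C\sigma/\sqrt{Tp_2}.
\]
Thus the output satisfies $\|U_J-UO\|_F^2\le C\sigma^2/(Tp_2)$ for some orthogonal $O$. Take $H_R=(\Rb^\top\Rb/p_1)^{-1/2}O$.\qed

\subsection*{Proof of Corollary \ref{cor}}
Gaussian and matrix $t$ matrices are spherical. The normalization in \eqref{mefm} depends on $Z_t^E$ only through its singular values. Hence Assumption \ref{A} holds in both cases.

In both cases we can also write $F_t/\sigma_t=Z_t^F/\zeta_t$, with i.i.d.\ standard Gaussian matrices $Z_t^F$ that are independent of the i.i.d.\ scalars $\zeta_t$. In (a), $\zeta_t=\sigma(Z_t^E)$. In (b), $\zeta_t=\chi_t\sigma(W_t)$, where $\chi_t^2$ is either $1$ or an independent chi-square variable divided by its degrees of freedom. Proposition \ref{bulk} gives $\E\zeta_t^2\le C\sigma^2$ and $\sigma/\zeta_t=O_p(1)$. So $\|G_t\|=O_p(1)$, and
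\[
\frac1{\lmin(\sum_{I_b}G_tG_t^\top)}\le\sigma^{-2}\Big(\sum_{I_b}\zeta_t^2\Big)\tr\Big(\sum_{I_b}Z_t^FZ_t^{F\top}\Big)^{-1}.
\]
The right side has bounded mean by (F2), since $hk_2\ge k_1+2$. The transposed bound is proved in the same way. Hence Assumption \ref{D} holds.\qed

\subsection*{Proof of Theorem \ref{lower}: the minimax lower bound}
Let $d=p_1-k_1$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} gives $N\ge2^{d/8}$ vectors $\omega\in\{\pm d^{-1/2}\}^d$ whose pairwise squared distances are at least $1/2$. Place them in the last $d$ coordinates of $\RR^{p_1}$. Put $\theta^2=c_0\sigma^2/(Tp_2)$ with $c_0\le1/2$. With $\mathbf e_i$ the coordinate vectors, let
\[
\Rb_\omega=\sqrt{p_1}\,\big(\sqrt{1-\theta^2}\,\mathbf e_1+\theta\omega,\ \mathbf e_2,\dots,\mathbf e_{k_1}\big).
\]
For $\omega\ne\omega'$, the normalized first columns have inner product in $[0,1-\theta^2/4]$. Therefore $\|P_{\Rb_\omega}-P_{\Rb_{\omega'}}\|_F^2\ge\theta^2/2$.

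Reveal the factors and, in the $t$ case, the matrices $\Psi_t$ of \eqref{trep}. This can only increase the Kullback--Leibler divergence, and it makes the data conditionally Gaussian. Since $\E\Psi_t/\nu\preceq\sigma^{-2}I$, the divergence between two hypotheses is in both cases at most
\[
\frac T{2\sigma^2}\,\E\|(\Rb_\omega-\Rb_{\omega'})F_1\Cb^\top\|_F^2\le\frac{2Tk_2p_1p_2\theta^2}{\sigma^2}=2c_0k_2p_1 .
\]
For small $c_0$ this is at most $\frac14\log N$. By Fano's inequality, every test has maximal error probability at least $3/4-\log2/\log N\ge1/2$. An estimator with squared error below $\theta^2/8$ identifies $\omega$, and the theorem follows.\qed

\subsection*{Proof of Theorem \ref{slow}: the lower bound for the matrix Kendall's tau}
Write $X_t=pf_tuv^\top+W_t$ with unit vectors $u,v$, and let $\xi=P_\perp\widehat K_ru$. Choose the sign of $\hat u$ so that $\hat u^\top u\ge0$. Since $\|\widehat K_r\|\le1$ and $\hat u$ is an eigenvector,
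\[
\|\xi\|\le2\|\hat u-u\|\le2\|P_{\hat u}-P_u\|_F .
\]
By the Paley--Zygmund inequality, it suffices to show that $\E\|\xi\|^4\le C/(Tp)^2$ and $\E\|\xi\|^2\ge c/(Tp)$.

Put $f=f_1-f_2$, $N=W_1-W_2$, $N_\perp=P_\perp N$, $N'=N(I-vv^\top)$ and $w=N^\top u$. Then $\xi$ is a U-statistic with kernel
\[
g=N_\perp(pfv+w)/d_+,\qquad d_\pm=\|N\pm pfuv^\top\|_F^2 .
\]
The symmetry $N_\perp\mapsto-N_\perp$ gives $\E g=0$. Splitting $pfv+w$ into its parts along $v$ and orthogonal to $v$ gives
\[
\|g\|\le\|N_\perp v\|/\|N_\perp\|_F+\|u^\top N'\|/\|N'\|_F .
\]
For a uniform unit vector $\theta\in\RR^p$ and $A\succeq0$, we have $\E(\theta^\top A\theta)^2\le3(\tr A)^2/p^2$. As $N$ is spherical, both ratios above have fourth moment at most $3/p^2$, and so does $\|w\|/\|N\|_F$. Now $\xi$ is an average, over permutations, of means of $\lfloor T/2\rfloor$ independent copies of $g$. Jensen's inequality gives $\E\|\xi\|^4\le C/(Tp)^2$.

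For the second moment, let $\phi_t=f_tP_\perp W_tv$. Since $\nu>2$, $\E\|\sum_t\phi_t\|^2\le CTp$. We have
\[
2(\phi_1+\phi_2)=fN_\perp v+(f_1+f_2)P_\perp(W_1+W_2)v,
\]
and $f_1+f_2$ is centered and independent of $(f,W_1,W_2)$. Hence
\[
2\,\E\Big\langle\xi,\sum_t\phi_t\Big\rangle=2\,\E\langle g,\phi_1+\phi_2\rangle
=p\,\E\frac{f^2\|N_\perp v\|^2}{d_+}+\E\frac{f\,v^\top N_\perp^\top N_\perp w}{d_+}=:A_1+A_2 .
\]
Let $Y=\|N\|_F^2/p^2$. Then $d_+\le2p^2(f^2+Y)$ and $\E(\|N_\perp v\|^2\mid Y)=(p-1)Y$. The entries of $N$ share a continuous law that does not depend on $p$. With probability at least $1/3$, at least a quarter of them exceed the median of $|N_{11}|$ in absolute value. So $\PP(Y\ge c)\ge1/3$, and $A_1\ge c$.

To bound $A_2$, we average over $f\mapsto-f$ and use
\[
|d_+-d_-|=4p|f|\,|u^\top Nv|,\qquad\min d_\pm\ge\|N_\perp\|_F^2,\qquad\max d_\pm\ge2p|f|\,\|N\|_F .
\]
With H\"older's inequality, this gives
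\[
|A_2|\le\E\Big[|f|\,|u^\top Nv|\,\frac{\|N_\perp v\|}{\|N_\perp\|_F}\,\frac{\|w\|}{\|N\|_F}\Big]\le\frac Cp .
\]
Thus $\E\langle\xi,\sum_t\phi_t\rangle\ge c$ for large $p$. The Cauchy--Schwarz inequality yields $\E\|\xi\|^2\ge c/(Tp)$.\qed

\section{Technical Lemmas}
Assumptions \ref{A}--\ref{D} are in force, $\min(T,m)$ is large, and we keep the notation of Appendix \ref{appB}. For a subspace $\cA\subset\RR^{p_1}$, put $\tilde\cA=\Sigma^{-1/2}\cA$. Let $\tilde U$ be an orthonormal basis of $\col(\Sigma^{-1/2}U)$, and let $\tilde P_\perp=I-\tilde U\tilde U^\top$ and $d=p_1-k_1$. Define
\[
e_b=\|(I-P_{\tilde\cL_b})\tilde U\|,\qquad
\alpha_b=\begin{cases}\|P_{\tilde\cN_b}\tilde U\|&\text{if }\dim\cN_b=q,\\1&\text{otherwise.}\end{cases}
\]
For $\cA_b=\cL_b$ or $\cA_b=\cN_b$, let $\Pi_b$ be the orthogonal projector onto $\tilde P_\perp\tilde\cA_b$, and let $\psi_b=P_\perp K(\cA_b;M_*)B_*$. A superscript $L$ or $N$ indicates the family.

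Let $\cG$ be the $\sigma$-field generated by $(F_t,D_t)_{t\le T}$, $\cS$ and $\cT$. It is independent of $(O_t,Q_t)_{t\le nh}$. Lemmas \ref{sym}--\ref{Ustep} hold for any $3r$-dimensional $\cS$ with this independence property. They therefore apply also to Step 1, after transposing the data and exchanging the two halves of the sample.

\begin{lemma}\label{distance}
Let $W=ODQ^\top$ with fixed $D$ and independent Haar matrices $O,Q$. For a fixed $x\in\RR^{p_2}$ and a fixed subspace $\cA\subset\RR^{p_2}$ of dimension at least $2r+1$,
\[
\E\dist^2(Wx,W\cA)\le4p_1\sigma(W)^2\|x\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $\dim\cA=\ell=2r+1$ and that $x$ is a unit vector orthogonal to $\cA$. Let $Z\in\RR^{p_2\times\ell}$ and $z\in\RR^{p_2}$ be independent and standard Gaussian, and put $z_\perp=(I-P_Z)z$. The pair $(Q^\top\cA,Q^\top x)$ has the law of $(\col Z,z_\perp/\|z_\perp\|)$. The variable $\|z_\perp\|^2\sim\chi^2_{p_2-\ell}$ is independent of the latter pair. Hence
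\[
(p_2-\ell)\,\E\dist^2(Wx,W\cA)=\E\min_a\|D(z-Za)\|^2 .
\]
Let $Z_1,z_1$ be the first $r$ rows of $Z,z$, and take $a=Z_1^\top(Z_1Z_1^\top)^{-1}z_1$. By (F2), $\E\|a\|^2=r/(\ell-r-1)=1$. The first $r$ coordinates of $z-Za$ vanish, and each other coordinate has second moment $1+\E\|a\|^2=2$. So the right side is at most $2\sum_{i>r}s_i(W)^2\le2p_1p_2\sigma(W)^2$. Finally, $\ell\le p_2/2$.
\end{proof}

\begin{lemma}\label{sym}
The following hold for either family $(\cA_b)$.
\begin{enumerate}
\item[(a)] Given $\cG$, the $\psi_b$ are independent and centered.
\item[(b)] Let $w_b$ be a fixed function of $e_b$ when $\cA_b=\cL_b$, and of $\alpha_b$ when $\cA_b=\cN_b$. With probability at least $1-2e^{-d}$,
\[
\Big\|\av w_b\Big(\Pi_b-\frac{\rank\Pi_b}d\tilde P_\perp\Big)\Big\|\le Cn^{-1/2}(\av w_b^2)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbb G$ be the group of orthogonal matrices that fix the columns of $\tilde U$. For $O\in\mathbb G$,
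\[
O\Sigma^{-1/2}X_t=\Sigma^{-1/2}\Rb F_t\Cb^\top+OW_t\Omega^{1/2}.
\]
So, given $\cG$, the $\tilde\cA_b$ are independent and have $\mathbb G$-invariant laws.

(a) The element $2\tilde U\tilde U^\top-I$ of $\mathbb G$ acts on $\cA_b$ as $\Theta=2UB_*^\top-I$. We have $P_\perp\Theta=-P_\perp$ and $\Theta^\top B_*=B_*$, and therefore $\Theta^\top M_*\Theta=M_*$. It follows that $K(\Theta\cA_b;M_*)=\Theta K(\cA_b;M_*)\Theta^\top$. Replacing $\cA_b$ by $\Theta\cA_b$ thus changes the sign of the bounded matrix $\psi_b$.

(b) Replace each $\tilde\cA_b$ by its image under an independent Haar element of $\mathbb G$. This preserves the joint law, the weights and the ranks. Now condition on the original subspaces. For a unit vector $x\perp\tilde U$, the new value of $x^\top\Pi_bx$ is $\theta_b^\top\Pi_b\theta_b$, where the $\theta_b$ are independent and uniform on the unit sphere of a $d$-dimensional space. This is a $2$-Lipschitz function of $\theta_b$ with mean $\rank\Pi_b/d$. After centering, it has sub-Gaussian norm at most $C/\sqrt d$ \cite[Theorem 5.1.4]{Ver}. The centered weighted sum therefore exceeds $s(\sum w_b^2)^{1/2}$ in absolute value with probability at most $2e^{-cds^2}$. Take a large constant $s$ and a union bound over a $1/4$-net of at most $9^d$ points.
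\end{proof}

We next record some deterministic facts. Let $(U',B')$ be admissible. For a vector $x$, let $x_\perp=(I-U'U'^\top)x$. Then $x^\top M'x=\|x_\perp\|^2+\|B'^\top x\|^2$ and $\|x\|\le\|B'^\top x\|+(1+\|B'\|)\|x_\perp\|$. Hence $cI\preceq M'\preceq CI$. Put
\[
B=U+P_\perp B',\qquad M=P_\perp+BB^\top,\qquad\Delta=B-B_*=P_\perp(B'-B_*).
\]
The matrices $M$ and $M_*$ satisfy the same bounds as $M'$, and $MU=B$, $M_*U=B_*$. Since $B'-B=U(U-U')^\top B'$, we have $\|M'-M\|\le C\delta$. Also $\|\Delta\|\le\beta$.

Write $K',K,K_*$ for the kernels of $\cA_b$ in the metrics $M',M,M_*$. The formula for a difference of inverses gives
\begin{equation}\label{res}
K'-K=-K'(M'-M)K,\qquad K'M'-KM=K'(M'-M)(I-KM).
\end{equation}
The same formula, with $M-M_*=B\Delta^\top+\Delta B_*^\top$, gives
\begin{align}
KB_*-K_*B_*&=-KB\,\Delta^\top K_*B_*-K\Delta\,B_*^\top K_*B_*,\label{idN}\\
KB-K_*B_*&=-KB\,\Delta^\top K_*B_*+K\Delta\,(I-B_*^\top K_*B_*).\label{idL}
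\end{align}
All the metrics are equivalent to the one given by $\Sigma^{-1}$, and the columns of $\Sigma^{1/2}B_*$ lie in $\col\tilde U$. Therefore
\begin{equation}\label{small}
\begin{aligned}
\|K'M'U-U\|+\|KB-U\|+\|K_*B_*-U\|&\le Ce_b&&\text{if }\cA_b=\cL_b,\\
\|K_*B_*\|&\le C\alpha_b&&\text{if }\cA_b=\cN_b.
\end{aligned}
\end{equation}
For a vector or matrix $z$ with $U^\top z=0$, put $|z|_b=\|\Pi_b\Sigma^{1/2}z\|_F$, and note that $\tilde U^\top\Sigma^{1/2}z=0$. If the columns of $Y$ lie in $\cA_b+\col U$, then $z^\top Y=(\Pi_b\Sigma^{1/2}z)^\top\Sigma^{-1/2}Y$. Hence
\begin{equation}\label{loc}
\|z^\top Y\|\le C|z|_b\|Y\|,\qquad\|z^\top K\Delta\|\le C|z|_b|\Delta|_b,
\end{equation}
where the second bound applies the first to an orthonormal basis of $\cA_b$. Finally, for a unit vector $z\perp U$ and weights $w_b\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\av w_b|z|_b|\Delta|_b\le C\beta\,\|\av w_b\Pi_b\| .
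\end{equation}

\begin{lemma}\label{signal}
Suppose that $\lmin(V^\top P_\cS V)\ge\gamma$ with probability tending to one, for a deterministic $\gamma>0$. Put $\eps=\sigma/\sqrt{\gamma p_2}$. With high probability,
\begin{equation}\label{E1}
\begin{gathered}
\av e_b^2\le C\eps^2,\qquad\|\av\psi_b^L\|\le C\eps n^{-1/2},\qquad\|\av\Pi_b^L\|\le3/4,\\
\|\av e_b^2\Pi_b^L\|\le C(\eps^2m/p_1+\eps n^{-1/2}).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Work on the $\cG$-measurable event in the hypothesis. The matrix $A=P_\cS\Cb(\Cb^\top P_\cS\Cb)^{-1}$ has columns in $\cS$, and satisfies $\Cb^\top A=I$ and $\|A\|_F^2\le C/(\gamma p_2)$. The space $\cS_0=\cS\cap\col(V)^\perp$ has dimension at least $3r-k_2\ge2r+1$.

For $t\in I_b$, the space $\cL_b$ contains $E_t\cS_0$ and the columns of $X_tA=\Rb F_t+E_tA$. Apply Lemma \ref{distance} to $\Omega^{1/2}\cS_0$ and to each column of $\Omega^{1/2}A$. This gives
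\[
\E\big(\|(I-P_{\cL_b})\Rb F_t\|_F^2\mid\cG\big)\le Cp_1\sigma_t^2/(\gamma p_2).
\]
Multiply by $\sigma^2/\sigma_t^2$ and sum over $t\in I_b$. By Assumptions \ref{B} and \ref{C},
\[
\E(e_b^2\mid\cG)\le C\,\E\big(\|(I-P_{\cL_b})U\|_F^2\mid\cG\big)\le\frac{C\eps^2}{\lmin(\sum_{I_b}G_tG_t^\top)} .
\]
Assumption \ref{D} and Markov's inequality give the first bound. They also give the second, because Lemma \ref{sym}(a) and \eqref{small} imply $\E(\|\av\psi_b^L\|_F^2\mid\cG)\le Cn^{-1}\av\E(e_b^2\mid\cG)$.

We have $\rank\Pi_b^L\le3rh\le\min(m,d/2)$ and $e_b^4\le e_b^2$. The last two bounds now follow from Lemma \ref{sym}(b) with $w_b=1$ and $w_b=e_b^2$.
\end{proof}

\begin{lemma}\label{Ustep}
Suppose that \eqref{E1} holds and $\eps\to0$. For every admissible state, the matrix
\[
L=I-M'^{1/2}\{\av K(\cL_b;M')\}M'^{1/2}
\]
has $k_1$ eigenvalues in $[0,C\eps^2]$, and its other eigenvalues are at least $c$. Moreover,
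\[
\delta_+\le C\big(\eps n^{-1/2}+\eps\delta+\eps^2(m/p_1)\beta\big).
\]
\end{lemma}
\begin{proof}
For $x=M'^{1/2}y$ we have $x^\top Lx=\av\min_{l\in\cL_b}\|M'^{1/2}(y-l)\|^2$. If $y\in\col U$, this is at most $C\eps^2\|x\|^2$. If $\tilde y=\Sigma^{-1/2}y$ is orthogonal to $\tilde U$, it is at least $c\av\|(I-\Pi_b^L)\tilde y\|^2\ge c\|x\|^2$. The min--max principle gives the claim on eigenvalues.

Next we bound $\rho=P_\perp(\av K')M'U$. By \eqref{res} and \eqref{small}, $\|K'M'U-KB\|\le C\delta e_b$. The matrix
\[
I-B_*^\top K_*B_*=(U-K_*B_*)^\top M_*(U-K_*B_*)
\]
has norm at most $Ce_b^2$. Let $z\perp U$ be a unit vector. Applying \eqref{loc} with $Y=KB-U$ and with $Y=K_*B_*-U$ gives
\[
\|z^\top KB\|\le Ce_b|z|_b,\qquad\|\Delta^\top K_*B_*\|\le Ce_b|\Delta|_b .
\]
So \eqref{idL} and \eqref{loc} yield $\|z^\top(KB-K_*B_*)\|\le Ce_b^2|z|_b|\Delta|_b$. By \eqref{cs}, \eqref{E1} and $\beta\le C$,
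\[
\|\rho\|\le\|\av\psi_b^L\|+C\eps\delta+C\beta\|\av e_b^2\Pi_b^L\|\le C\big(\eps n^{-1/2}+\eps\delta+\eps^2(m/p_1)\beta\big).
\]

It remains to show that $\delta_+\le C\|\rho\|$. Put $\Lambda=U^\top\{U-(\av K')M'U\}$. Then $\|\Lambda\|\le C\eps$ and
\[
LM'^{1/2}U=M'^{1/2}(U\Lambda-\rho).
\]
Let $N$ contain orthonormal eigenvectors for the $d$ largest eigenvalues of $L$, and let $\Gamma\succeq cI$ be the diagonal matrix of these eigenvalues. The matrix $Z=N^\top M'^{1/2}U$ solves $\Gamma Z=Z\Lambda-N^\top M'^{1/2}\rho$. Hence $(c-C\eps)\|Z\|\le C\|\rho\|$.

The columns of $U-M'^{-1/2}NZ$ lie in $\col U_+$, so $\|(I-U_+U_+^\top)U\|\le C\|\rho\|$. For the closest basis, $\delta_+\le\sqrt2\,\|(I-U_+U_+^\top)U\|$, which completes the proof.
\end{proof}

\begin{lemma}\label{pilot}
We have $\|(I-\check V\check V^\top)V\|=O_p(\sigma/\sqrt m)$ and $\PP(\hat k_2=k_2)\to1$. There is also a deterministic sequence $\alpha\to0$ such that, with probability tending to one,
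\begin{equation}\label{E2}
\begin{gathered}
\|\av\psi_b^N\|\le\alpha n^{-1/2},\qquad\|\av\alpha_b\Pi_b^N\|\le C\alpha\mu,\\
\av(1-\alpha_b^2)\Pi_b^N\succeq\{q/(2p_1)-Cn^{-1/2}\}\tilde P_\perp .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal H$ be a uniform $\ell$-dimensional subspace of $\RR^p$, and let $\cA$ be a fixed subspace of dimension $o(\ell)$. With probability tending to one,
\begin{equation}\label{haar}
\|P_{\mathcal H}x\|^2\ge\frac\ell{4p}\|x\|^2\quad\text{for all }x\in\cA .
\end{equation}
Indeed, by invariance we may let $\mathcal H$ be a coordinate subspace and $\cA$ the column space of a Gaussian matrix. Then (F1), applied to that matrix and to its first $\ell$ rows, gives \eqref{haar}.

By \eqref{haar}, $\lmin(U^\top P_{\cS'}U)\ge3r/(4p_1)$ with probability tending to one. So Lemma \ref{signal} applies to Step 1, with $\eps$ of order $\sigma/\sqrt m=o(1/\log m)$. Apply Lemma \ref{Ustep} to the transposed data and the state $(V,V)$, whose metric is $I$. Its error bound gives the first claim, and its eigenvalue bounds give the second.

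Now fix $b\le n$ and put $t=bh$. For a unit vector $v\in\cT$, write $\Sigma^{-1/2}X_tv=x+y$, where $x=\Sigma^{-1/2}\Rb F_t\Cb^\top v$ and $y=W_t\Omega^{1/2}v$. The following three bounds hold for all such $v$ at once, with probabilities controlled uniformly in $b$.

First, given $\check V$, the mean of $\|P_\cT V\|_F^2$ is $q\|(I-\check V\check V^\top)V\|_F^2/(p_2-k_2)$. Since $\sigma\|F_t\|=\sigma_t\|G_t\|$,
\[
\|x\|\le C\sqrt{p_1p_2}\,\|F_t\|\,\|P_\cT V\|_F=\sigma_t\sqrt{p_1}\;O_p\big(\sqrt{q/m}\big).
\]
Second, apply \eqref{haar} to $\cA=\Omega^{1/2}\cT$ and the span of the first $r$ columns of $Q_t$. With probability tending to one,
\[
\|y\|\ge c\,s_r(W_t)\sqrt{r/p_2}\ge c\,\sigma_t\sqrt{p_1}.
\]
Third, given $\cG$ and $Q_t$, the subspace $W_t\Omega^{1/2}\cT$ is uniform and has dimension at most $q$. Hence $\|\tilde U^\top y\|/\|y\|=O_p(\sqrt{q/p_1})$.

Since $q=o(m)$, these bounds show that $\dim\cN_b=q$ with probability tending to one, and that $\alpha_b=o_p(1)$, both uniformly in $b$. As $\alpha_b\le1$, there is a sequence $\alpha\to0$ with $\max_b\E\alpha_b^2=o(\alpha^2)$. Then $\av\alpha_b^2\le\alpha^2$ with probability tending to one.

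Lemma \ref{sym}(a) and \eqref{small} give $\E\|\av\psi_b^N\|_F^2=o(\alpha^2/n)$, which proves the first bound in \eqref{E2}. The other two follow from Lemma \ref{sym}(b) with $w_b=\alpha_b$ and $w_b=1-\alpha_b^2$. Here we use that $\rank\Pi_b^N\le q$, with equality whenever $\alpha_b<1$.
\end{proof}

\begin{lemma}\label{Bstep}
Suppose that \eqref{E2} holds and $\eps\to0$. For every admissible state with $\delta_+\le\sqrt\eps\,\mu$,
\[
\beta_+\le\min\Big(1,\frac{Cn^{-1/2}}\mu\Big)(\|B_*\|+\alpha)+C\alpha\beta+C\,\frac{\delta+\delta_+}\mu .
\]
\end{lemma}
\begin{proof}
Let $S^0=\av K(\cN_b;M')$ and $S=S^0+n^{-1/2}I$, so that $\|S\|\le C$. If $Y$ is an orthonormal basis of $\tilde\cN_b$, then $Y^\top\tilde P_\perp Y\succeq(1-\alpha_b^2)I$. Hence $\tilde P_\perp P_{\tilde\cN_b}\tilde P_\perp\succeq(1-\alpha_b^2)\Pi_b^N$. For a unit vector $z\perp U$, \eqref{E2} now gives
\[
z^\top S^0z\ge c\av\|P_{\tilde\cN_b}\Sigma^{1/2}z\|^2\ge\max(0,\ cq/p_1-Cn^{-1/2}).
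\]
Adding $n^{-1/2}$ shows that $z^\top Sz\ge c\mu$. A unit vector orthogonal to $U_+$ lies within $\delta_+=o(\mu)$ of $\col(U)^\perp$. So on $\col(U_+)^\perp$, the quadratic form of $S$ is bounded below by
\[
\lambda=\max(c\mu,\ n^{-1/2}).
\]

By \eqref{idN}, \eqref{small} and \eqref{loc}, we have $\|z^\top(KB_*-K_*B_*)\|\le C\alpha_b|z|_b|\Delta|_b$. By \eqref{res}, $\|K'-K\|\le C\delta$. With \eqref{cs} and \eqref{E2}, this gives
\[
\|P_\perp S^0B_*\|\le\alpha n^{-1/2}+C\alpha\mu\beta+C\delta .
\]

Put $P_+=U_+U_+^\top$ and $\Xi=B_+-B_*$. Since $U_+^\top\Xi=(U-U_+)^\top B_*$, we have $\|P_+\Xi\|\le C\delta_+$. The definition of $B_+$ gives $(I-P_+)SB_+=0$, that is,
\[
(I-P_+)S(I-P_+)\Xi=-(I-P_+)(n^{-1/2}B_*+S^0B_*+SP_+\Xi).
\]
Therefore
\[
\lambda\,\|(I-P_+)\Xi\|\le n^{-1/2}(\|B_*\|+\alpha)+C\alpha\mu\beta+C(\delta+\delta_+).
\]
Divide by $\lambda$, add the bound on $\|P_+\Xi\|$, and use $\mu\le2$.
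\end{proof}

\end{document}
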